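# Stable Super-Resolution and Phase Retrieval Require Quadratic Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case bandwidth needed to recover $r$ spikes from noisy low-pass Fourier intensities. When phases are measured, $O(r)$ coefficients suffice for well-separated spikes. We show that without phases the threshold is quadratic. For every $m$ between $r^{3/2}$ and $r^2$, we construct two nonnegative signals with markedly different amplitudes whose intensities up to frequency $m$ agree within $r^{O(1)}e^{-cr^2/m}$. Their spikes are well separated and collision-free, and all amplitudes lie in $[1,2]$. At any inverse-polynomial noise level, bandwidth of order $r^2/\log r$ is therefore necessary, even if the positions are known. Conversely, a 2-stage polynomial-time algorithm succeeds with bandwidth $O(r^2\log r)$ on a class containing these signals, without knowing $r$. The same quadratic sample count holds in every dimension.

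## 1. Introduction

Super-resolution seeks the fine structure of an object from the low end of its spectrum. When complex Fourier coefficients are available, its limits are governed by the distance between the spikes. If this distance is at least $\Delta$, then $O(1/\Delta)$ coefficients allow efficient and stable recovery [2, 3].

In crystallography and diffraction imaging, however, only intensities are recorded [4]. Chen, Eldar and Goldsmith [1] gave an algorithm for $r$ spikes that uses $2r^2-2r+2$ noiseless low-pass intensities. It assumes that the amplitudes have distinct moduli and that the signal is *collision-free*, meaning that all differences of positions are distinct. It first resolves the autocorrelation and then labels its spikes by their weights. Later methods [5, 6, 7] also resolve the autocorrelation and retain the quadratic count. Fewer samples suffice if masks can be inserted [8]. The stability results of [9, 10] concern signals on a grid whose whole spectrum is observed.

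Since the signal has only $O(r)$ parameters, the quadratic count may look like an artifact of these methods. Both [1] and [7] close by asking for fewer samples and for robustness to noise.

In this paper, we show that the two goals cannot be met together in the worst case. The resolution limit without phases is set by the gaps between *differences* of positions, even when the spikes themselves are as far apart as possible in order of magnitude. The lower bound applies to every estimator, and we give a stable algorithm that matches it up to logarithms. To our knowledge, no superlinear bandwidth lower bound was known for such signals.

The lower bound draws on three earlier ideas:

- Flipping the sign of a component that is nearly disjoint from the rest is a standard source of instability in phase retrieval [11, 12]; see also [13].
- Quadratic sequences are a classical source of distinct differences [14].
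- Polynomials with bounded coefficients can be exponentially small on a short arc [15].

The difficulty is that removing collisions ordinarily changes the intensities to first order. We show that a quadratic deformation of a lattice removes every collision, yet preserves the ambiguity to exponential accuracy over a quadratic bandwidth.

## 2. Problem Formulation: 1-D Model

### 2.1 Continuous-Time Model

Consider a signal and its intensities,
$$
x(t)=\sum_{l=0}^{r-1}a_l\,\delta(t-t_l),\qquad
y(k)=\Big|\sum_{l=0}^{r-1}a_le^{-2\pi \mathrm i kt_l}\Big|^2 .
$$
We observe $\tilde y(k)$ at the integers $|k|\le m$, where $|\tilde y(k)-y(k)|\le\varepsilon$. Distances are measured on $\mathbb R/\mathbb Z$, and recovery is understood up to translation and reflection. The letters $c,C,r_0$ denote positive absolute constants, whose values may change.

Call a difference $t_p-t_q$, $p\ne q$, *isolated* if it is at distance at least $\kappa$ from $0$ and from every other difference. Let $\mathcal C(r,\kappa)$ be the class of signals that obey the following conditions.

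1. All $a_l$ lie in $[1,2]$. Two products of four amplitudes differ by at least $r^{-10}$ unless they have the same multiset of indices.
2. The differences $t_p-t_q$, $p\neq q$, are pairwise at least $\kappa^3$ apart.
3. For every $p$, at least $3r/4$ of the differences $t_p-t_q$ are isolated.

Conditions 1 and 2 imply the two assumptions of [1], with margins. Condition 3 relaxes the requirement, imposed in the experiments of [1], that *all* differences be well separated. It forces $\kappa\le 4/(3r^2)$, so $\kappa\asymp r^{-2}$ is the most favorable case.

### 2.2 Main Results

**Theorem 1.** *Let $r\ge r_0$, $0<\kappa\le 1/(80r^2)$ and $m\ge1$. There are $x^+,x^-\in\mathcal C(r,\kappa)$ with the following properties.*

*(a) They have the same positions, which lie in $[0,1/2)$ and are at least $1/(4r)$ apart. Any two differences are at least $10\kappa/r$ apart.*

*(b) At least $r/16$ amplitudes of $x^+$ exceed $1.74$, while all amplitudes of $x^-$ are below $1.64$.*

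*(c) For every real $k$ with $|k|\le m$,*
$$
|y^+(k)-y^-(k)|\le r^C\exp\Big(-c\min\Big\{\sqrt r,\ \frac1{m\kappa}\Big\}\Big). \tag{1}
$$

**Theorem 2.** *Let $r\ge8$, $0<\varepsilon\le\kappa^C$ and $m\ge10\kappa^{-1}\log(1/\varepsilon)$. For every $x\in\mathcal C(r,\kappa)$, Algorithm 1 finds $r$ and recovers all amplitudes and positions within $\sqrt\varepsilon$. Its running time is polynomial in $1/\kappa$ and $\log(1/\varepsilon)$.*

**Corollary 1.** *Let $r\ge r_0$, $\kappa\le1/(80r^2)$ and $e^{-c\sqrt r}\le\varepsilon\le\kappa^C$. If*
$$
m\le \frac{c}{\kappa\log(1/\varepsilon)},
$$
*then every estimator, even one told the positions, misses the largest amplitude of some signal in $\mathcal C(r,\kappa)$ by at least $1/20$.*

Indeed, the right side of (1) is then at most $\varepsilon$, so the data $\tilde y=y^+$ are admissible for both signals.

For $\kappa=1/(80r^2)$ and $\varepsilon=r^{-A}$, with $A$ fixed and large, the critical bandwidth thus lies between $cr^2/(A\log r)$ and $CAr^2\log r$. With phases, the signals of Theorem 1 are stably recovered as soon as $m>4r+1$ [3].

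### 2.3 Discrete-Time Model

For $\kappa=1/(80r^2)$, the positions constructed below are $(4r^2j+j^2)/N$ with $N=16r^3$. The lower bound therefore also holds for sparse vectors of length $N$ and their lowest DFT magnitudes.

## 3. Methodology: The Lower Bound

We prove Theorem 1 in three steps and then show that its rate is essentially exact for the positions used. For a finite sequence, write $\hat u(\theta)=\sum_ju_je^{-\mathrm ij\theta}$. Angles are taken modulo $2\pi$.

### 3.1 Step 1: Removing collisions via a quadratic deformation

Set
$$
t_j=\frac{j}{4r}+\beta j^2,\qquad \beta=\frac{5\kappa}{r},\qquad 0\le j<r. \tag{2}
$$
Group the differences by their lag $d\ne0$:
$$
t_{j+d}-t_j=\frac d{4r}+\beta d^2+2\beta dj. \tag{3}
$$
Group $d$ lies within $\beta r^2\le1/(16r)$ of $d/(4r)$. Distinct groups are therefore at least $1/(8r)$ from each other and from $0$.

Inside group $d$, the spacing is $2\beta|d|\ge10\kappa/r$. This proves (a) and Condition 2. The spacing is at least $\kappa$ when $|d|\ge r/10$, which gives Condition 3.

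### 3.2 Step 2: Hiding a component via a stop band

Let $\eta=\max\{r^{-1/2},40\pi m\kappa\}$. We may assume $\eta\le1/10$. Otherwise we carry out the construction with $\eta=1/10$, and (1) follows from $0\le y^\pm\le4r^2$.

Call a quantity *negligible* if its modulus is at most $r^Ce^{-c/\eta}$. We need a nearly constant sequence whose spectrum is negligible near $\pi$. Tapering its ends would create tiny amplitudes, so we use the following filter instead.

**Lemma 1.** *Let $L=\lfloor r/2\rfloor$. There is a real sequence $g_0=1,g_1,\dots,g_{L-1}$ such that*

- *$|\sum_{n\in I}g_n|\le10^{-3}$ for every interval $I\subset[1,L)$;*
- *$\hat g(\theta)$ is negligible for $|\theta-\pi|\le\eta$.*

*Proof.* Let $\rho=1-\eta$, let $\gamma>0$ be a small constant, and put
$$
G(z)=\exp\Big(\frac{\gamma\rho z}{1+\rho z}\Big)=\sum_{n\ge0}g_nz^n .
$$
For $|z|<1/\rho$ we have $\operatorname{Re}(1+\rho z)^{-1}\ge1/2$, so $|G(z)|\le e^{\gamma/2}$. Cauchy's estimate gives $|g_n|\le2\rho^n$. Since $g_0=1$, Parseval's identity gives $\|G-1\|_2^2\le e^\gamma-1$, where the norm is the normalized $L^2$ norm on the unit circle.

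The $n$th coefficient of
$$
H(z)=\frac{G(z)-G(1)}{1-z}
$$
is $g_0+\dots+g_n-G(1)$. On the right half of the unit disk, $|G'|\le2\gamma$, and hence $|H|\le2\gamma$. On the left half of the circle, $|H|\le|G-1|+|G(1)-1|$. Thus $\|H\|_2=O(\sqrt\gamma)$, uniformly in $\eta$. Each sum over $I$ is a difference of two coefficients of $H$, so a small fixed $\gamma$ gives the first assertion.

If $z=-e^{\mathrm i\phi}$ with $|\phi|\le\eta$, then $1+\rho z$ has real part at least $\eta$ and modulus at most $2\eta$. Therefore
$$
|G(z)|\le e^{\gamma}e^{-\gamma/(4\eta)}.
$$
Truncating the series after $L$ terms changes it by at most $2e^{-\eta L}/\eta$. This is negligible because $\eta r\ge1/\eta$. ∎

Place a copy of the filter at each site $p$, pointing toward the center:
$$
g^{(p)}_j=\begin{cases}g_{j-p},&p<r/2,\\ g_{p-j},&p\ge r/2,\end{cases}
$$
where $g_n=0$ outside $[0,L)$. Every copy is supported in $[0,r)$. Let
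$$
u=\sum_{p=0}^{r-1}(1+\xi_p)\,g^{(p)},
$$
with $\xi_p$ independent and uniform on $[-10^{-3}/r,\,10^{-3}/r]$. The sum $\sum_pg_j^{(p)}$ equals $1$ plus at most two interval sums of the kind bounded in Lemma 1. Hence
$$
|u_j-1|\le3\cdot10^{-3}\qquad(0\le j<r).
$$
Moreover, $\hat u(\theta)$ is negligible for $|\theta-\pi|\le\eta$.

Next we form a smooth window. Let $h=\lceil20/\eta\rceil$. Take the indicator of $\lfloor r/2\rfloor$ consecutive sites starting at $\lceil r/8\rceil$, and convolve it $\lfloor r/(8h)\rfloor$ times with the uniform distribution on $\{0,\dots,h-1\}$. The result $W$ takes values in $[0,1]$, is supported in $[r/8,7r/8)$, and equals $1$ on at least $r/4+4$ consecutive sites.

For $\eta/2\le|\theta|\le\pi$, each convolution multiplies the transform by a factor of modulus at most $\pi/(h|\theta|)<1/e$. Consequently,
$$
|\hat W(\theta)|\le3re^{-\eta r/170}\qquad(\eta/2\le|\theta|\le\pi), \tag{4}
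$$
which is negligible.

The two amplitude vectors are $a^\pm=b\pm v$, where
$$
b_j=\tfrac32u_j+\tfrac18\cos(\pi j/2)\,W_j,\qquad v_j=\tfrac18(-1)^jW_j .
$$
By Lemma 1 and (4),
$$
\hat b\ \text{is negligible on }|\theta-\pi|\le\eta,\qquad
\hat v\ \text{is negligible on }|\theta-\pi|\ge\eta/2. \tag{5}
$$

The sequences $\cos(\pi j/2)\pm(-1)^j$ repeat the patterns $(2,-1,0,-1)$ and $(0,1,-2,1)$. This proves (b) and shows that all amplitudes lie in $[1,2]$, for every choice of $\xi$.

It remains to separate the products in Condition 1. For either signal, the logarithm of the ratio of two different products has the form
$$
\Phi=\sum_jc_j\log a_j,
$$
where the integers $c_j$ are not all zero and $\sum|c_j|\le8$. Choose $p$ with $c_p\ne0$. Since $g^{(p)}_p=1$ and the other entries of $g^{(p)}$ have modulus at most $10^{-3}$, we have $|\partial\Phi/\partial\xi_p|\ge1/2$ everywhere. Conditioning on the other variables gives
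$$
\mathbb P(|\Phi|<r^{-10})\le2000\,r^{-9}.
$$
There are at most $2r^8$ such events, so some $\xi$ avoids them all when $r>4000$. Each product is at least $1$, so two products differ by at least $|\Phi|$. Condition 1 follows.

### 3.3 Step 3: Comparing the intensities lag by lag

By (3),
$$
y^+(k)-y^-(k)=4\operatorname{Re}\sum_{|d|<r}e^{-2\pi\mathrm ik(d/(4r)+\beta d^2)}\sum_jb_{j+d}v_je^{-\mathrm i\omega_dj},
$$
where $\omega_d=4\pi k\beta d$. For $|k|\le m$ we have $|\omega_d|\le20\pi m\kappa\le\eta/2$.

Because the deformation is quadratic, the phase in the inner sum is exactly linear in $j$. Fourier inversion gives
$$
\sum_jb_{j+d}v_je^{-\mathrm i\omega_d j}
=\frac1{2\pi}\int_0^{2\pi}\hat b(\theta)\,\hat v(\omega_d-\theta)\,e^{\mathrm id\theta}\,d\theta . \tag{6}
$$
By (5), the first factor is negligible when $|\theta-\pi|\le\eta$, and the second is negligible otherwise. Both are bounded by $2r$. Thus (6) is negligible for every $d$. Summing over $d$ proves (1) and completes the proof of Theorem 1. ∎

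### 3.4 Sharpness of the rate

For the positions (2), the exponent $1/(m\kappa)$ is correct up to a logarithm.

**Theorem 3.** *Let $r\ge r_0$, $\kappa\le1/(80r^2)$ and $m\kappa\le1$, and suppose that*
$$
\frac{C\log r}{m\kappa}\le\lambda\le\frac m{Cr}.
$$
*Consider two signals with positions (2) and amplitudes $a,a'\in[1,2]^r$. If their intensities agree within $e^{-\lambda}$ at all integers $|k|\le m$, then $\max_j|a_j-a_j'|\le e^{-\lambda/10}$.*

*Proof.* Since $\lambda\ge C\log r$, the polynomial factors in $r$ and $\lambda$ below are at most $e^{\lambda/100}$.

*Separating the lags.* Fix $d$ and let $p=\lceil\lambda\rceil$. Take the indicator of the interval of length $1/(4r)$ centered at $d/(4r)$, and convolve it with $p$ centered uniform densities of width $1/(8pr)$. The result $\chi$ equals $1$ on group $d$ and vanishes on the other groups and at $0$. Its Fourier transform satisfies
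$$
|\hat\chi(\zeta)|\le\min\Big\{\frac1{4r},\ \frac1{\pi|\zeta|}\Big(\frac{8pr}{\pi|\zeta|}\Big)^p\Big\}.
$$
For real $|k_0|\le m/2$, integrate $\chi(t)e^{-2\pi\mathrm ik_0t}$ against the difference of the two autocorrelations. The result is
$$
\sum_{k\in\mathbb Z}\big(y(k)-y'(k)\big)\hat\chi(k_0-k).
$$
The terms with $|k|\le m$ contribute $O(\lambda e^{-\lambda})$. The others contribute $O(r^2e^{-\lambda})$, because $m\ge C\lambda r$. By (3),
$$
\Big|\sum_j(a_{j+d}a_j-a'_{j+d}a'_j)e^{-\mathrm i\omega j}\Big|\le e^{-0.99\lambda}
\qquad(d\ge r/10,\ |\omega|\le m\kappa). \tag{7}
$$

*Passing to polynomials.* Put $A(z)=\sum a_jz^j$ and $B(z)=\sum a_{r-1-j}z^j$, and define $A_*,B_*$ from $a'$ in the same way. The sum in (7) is the coefficient of $z^{r-1-d}$ in
$$
A(e^{-\mathrm i\omega}z)B(z)-A_*(e^{-\mathrm i\omega}z)B_*(z).
$$
On the circle $|z|=e^{-\lambda/r}$, the terms not covered by (7) are damped by at least $e^{-0.89\lambda}$. Hence
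$$
|A(z_1)B(z_2)-A_*(z_1)B_*(z_2)|\le e^{-0.8\lambda} \tag{8}
$$
whenever $z_1,z_2$ lie on this circle and their angles differ by at most $m\kappa$.

*Propagating the ratio.* By Jensen's formula, the mean of $\log|A|$ over the circle is at least $\log a_0\ge0$. Also $|A|\le2r$. So $|A|<e^{-\lambda/100}$ on at most a fraction $100\log(2r)/\lambda$ of the circle. The same holds for the other three polynomials.

For $C$ large, every arc of angle $m\kappa/4$ therefore contains a point where all four have modulus at least $e^{-\lambda/100}$. Choose a chain of $O(\lambda)$ such points around the circle, with angular gaps at most $m\kappa/2$. For equal or consecutive chain points, (8) gives
$$
\frac{A_*(z_1)}{A(z_1)}\cdot\frac{B_*(z_2)}{B(z_2)}=1+O(e^{-0.78\lambda}).
$$
Along the whole chain, $A_*/A$ and $B/B_*$ thus equal a single number $\alpha$ up to relative error $O(e^{-0.77\lambda})$, where $|\alpha|^{\pm1}\le e^{0.02\lambda}$.

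Now apply (8) with one arbitrary point and one nearby chain point. On the whole circle,
$$
A_*=\alpha A+O(e^{-0.7\lambda}),\qquad B_*=\alpha^{-1}B+O(e^{-0.7\lambda}).
$$
Cauchy's estimate yields $a_j'=\alpha a_j+O(e^{-0.2\lambda})$ for $j\le r/2$, and $a_j'=\alpha^{-1}a_j+O(e^{-0.2\lambda})$ for $r-1-j\le r/2$. Both hold at $j=\lfloor r/2\rfloor$, where $a_j'/a_j\in[1/2,2]$. Hence $\alpha=1+O(e^{-0.2\lambda})$, and the theorem follows. ∎

The last part of this argument parallels the role of connectivity in Gabor phase retrieval [16].

## 4. Methodology: A Matching Algorithm

We now prove Theorem 2. As in [1], we label differences by their weights. As in [9, 10], we use only the graph of differences that can be observed individually.

Put $\ell=\log(1/\varepsilon)$ and $\sigma=\kappa/(10\sqrt\ell)$. Write $X\lesssim Y$ if $X\le C(\ell/\kappa)^CY$. This notation absorbs powers of $r$, since $r\le1/\kappa$. We take the exponent in $\varepsilon\le\kappa^C$ large enough that each quantity $\lesssim\varepsilon^{3/4}$ below is at most $\varepsilon^{2/3}$.

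### 4.1 Step 1: Certifying single differences via a variance test

Let $\mu$ be the autocorrelation of $x$, extended periodically to $\mathbb R$. It has atoms of weight $a_pa_q$ at the differences, and atoms of weight $\sum a_l^2$ at the integers. Condition 2 shows that its atoms are at least $\kappa^3/2$ apart.

For $n=0,1,2$, let $h_n(t)=t^ne^{-t^2/(2\sigma^2)}$ and
$$
M_n(s)=\int h_n(t-s)\,d\mu(t)=\sum_{k\in\mathbb Z}y(k)\,\hat h_n(-k)\,e^{2\pi\mathrm iks}.
$$
Define $\tilde M_n$ by using $\tilde y$ and keeping only $|k|\le\lceil10\ell/\kappa\rceil$. Since $|\hat h_n(k)|\le C\sigma e^{-\pi^2\sigma^2k^2}$,
$$
|\tilde M_n-M_n|\le C\varepsilon+Cr^2\varepsilon^4\le C\varepsilon .
$$
Let $s$ range over a grid in $[0,1]$ of spacing at most $\sigma$. Accept $s$ if
$$
\tilde M_0\ge\frac12
\quad\text{and}\quad
\frac{\tilde M_2}{\tilde M_0}-\Big(\frac{\tilde M_1}{\tilde M_0}\Big)^2\le\varepsilon^{3/4}. \tag{9}
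$$
In that case, report
$$
\tilde d=s+\frac{\tilde M_1}{\tilde M_0},\qquad
\tilde w=\tilde M_0\,e^{(\tilde d-s)^2/(2\sigma^2)}. \tag{10}
$$

**Lemma 2.** *Every report is within $\varepsilon^{2/3}$ of the position and weight of an atom of $\mu$. Every isolated difference is reported.*

*Proof.* Let $\pi_s$ be the probability measure $h_0(t-s)\,d\mu(t)/M_0$. When $M_0\ge1/4$, formulas (9) and (10) compute its variance $V$ and its mean $\bar d$ with error $\lesssim\varepsilon$.

Suppose $s$ is accepted, so that $V\le2\varepsilon^{3/4}$. Let $d$ be the atom nearest to $\bar d$, and let $w$ be its weight. All other atoms are at least $\kappa^3/4$ from $\bar d$. Therefore
$$
1-\pi_s(\{d\})\lesssim V,\qquad
\pi_s(\{d\})\,|d-\bar d|\le\int_{t\ne d}|t-\bar d|\,d\pi_s\lesssim V.
$$
Also $wh_0(d-s)=\pi_s(\{d\})M_0\ge1/8$ and $w\le4r$, so $|d-s|\lesssim\sigma$. Substitution in (10) gives $|\tilde d-d|+|\tilde w-w|\lesssim\varepsilon^{3/4}$.

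Now let $d$ be isolated, and take $s$ with $|s-d|\le\sigma/2$. This atom contributes at least $e^{-1/8}$ to $M_0$. All other atoms are at least $\kappa/2$ from $s$, and together contribute $O(r^2\varepsilon^{12})$ to each moment. Thus $s$ is accepted and reports $d$. ∎

### 4.2 Step 2: Labeling the differences via repeated ratios

All equality tests below use tolerance $\sqrt\varepsilon$. They are decided correctly, because the errors are $O(\varepsilon^{2/3})$ while Conditions 1 and 2 keep unequal quantities much more than $\sqrt\varepsilon$ apart.

Discard the reports at $0$, and group the others by weight. Each group corresponds to one unordered pair $e=\{p,q\}$, which we call an *edge*. We know its weight $w_e=a_pa_q$ and its difference up to sign, but not its endpoints. By Condition 3, every spike has at least $3r/4$ neighbors, so any two spikes have at least $r/2$ common neighbors.

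**Lemma 3.** *Distinct edges $e,f$ share an endpoint if and only if $w_ew_g=w_fw_h$ for some edges $g\ne f$ and $h$.*

*Proof.* If $e=\{p,l\}$ and $f=\{q,l\}$, choose another common neighbor $l'$ of $p$ and $q$. Then $g=\{q,l'\}$ and $h=\{p,l'\}$ work. Conversely, Condition 1 turns the equation into the multiset identity $e+g=f+h$. If $e$ and $f$ are disjoint, this forces $g=f$. ∎

We now recover the graph from the adjacency of its edges, as in Whitney's theorem [17]. Suppose $e,f$ meet at a spike $l$. The edges adjacent to both are the other edges at $l$, and possibly the third side of a triangle. That side is recognized because it meets none of the other edges at $l$. We thus obtain the set of edges at each spike, and hence $r$ and all labels.

Every spike lies in a triangle, so its amplitude is given by
$$
a_l^2=\frac{w_{\{l,p\}}\,w_{\{l,q\}}}{w_{\{p,q\}}}. \tag{11}
$$

To find the positions, first place the endpoints of one edge. This fixes the translation and the reflection. If a spike $l$ has two placed neighbors $p,q$, its edge to $p$ leaves the two candidates $t_l$ and $2t_p-t_l$. The second is compatible with the edge to $q$ only if $2(t_p-t_l)=0$ or $2(t_p-t_q)=0$, and Condition 2 excludes both.

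One round places all common neighbors of the first edge, which are at least $r/2$ spikes. Every remaining spike has at least $r/4\ge2$ neighbors among them, so a second round finishes. All errors are $O(\varepsilon^{2/3})$, and each step takes polynomial time. This proves Theorem 2. ∎

> **Algorithm 1: Stable super-resolution and phase retrieval**
>
> Input: $\tilde y$, $\kappa$ and $\varepsilon$.
>
> 1. Apply the test (9) on the grid, and collect the reports (10).
> 2. Discard the reports at $0$, and group the rest into edges.
> 3. Use Lemma 3 to find the edges at each spike.
> 4. Compute the amplitudes by (11), and place the spikes in two rounds.

### 4.3 Discussion

**Bandwidth versus precision.** Let $\kappa=1/(80r^2)$ and $Cr^{3/2}\sqrt{\log r}\le m\le cr^2/\log r$. Theorem 1 shows that the intensities must be known to $\Omega(r^2/m)$ bits. Theorem 3 shows that $O((r^2/m)\log r)$ bits suffice for the positions (2). For these positions, bandwidth times precision is therefore $r^2$, up to one logarithm.

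**Comparison with [1].** The experiments of [1] impose a minimum gap $\nu$ between all differences, to keep the matrix pencil step stable. Theorem 1 shows that every method is subject to such a condition. Take $r=\lceil C\log^2(1/\varepsilon)\rceil$ and $\kappa=\nu r/10$, with $\nu\le1/(8r^3)$. Then all differences are $\nu$-separated, and recovery is impossible for
$$
m\le \frac{c}{\nu\log^3(1/\varepsilon)}.
$$
Estimating positions and amplitudes jointly, as suggested in [1], can thus save at most logarithmic factors in worst-case bandwidth as a function of $\nu$.

## 5. Extensions

### 5.1 Multi-dimensional Spikes

Define $\mathcal C(r,\kappa)$ on $(\mathbb R/\mathbb Z)^K$ by the same three conditions, and observe the frequencies $\|k\|_\infty\le m$. Constants may now depend on $K$.

**Theorem 4.** *Theorem 2 holds in dimension $K$. Moreover, let $r=n^K$ with $n$ large, and let $\kappa\le cn^{-2}$. For every $m\geq 1$, there are two signals in $\mathcal C(r,\kappa)$ with the same $c/n$-separated positions that satisfy Theorem 1(b), and satisfy (1) with $\sqrt n$ in place of $\sqrt r$.*

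For $\kappa\asymp n^{-2}$ and inverse-polynomial noise, the critical number $(2m+1)^K$ of intensities is again $r^2$, up to logarithmic factors.

*Proof.* In the algorithm, make $M_1$ vector-valued, use $|t-s|^2$ in $M_2$, and take grid spacing $\sigma/\sqrt K$. Since $r\le C\kappa^{-K/2}$, the proof is unchanged.

For the lower bound, identify $\mathbb Z^K$ with the integral domain $\mathbb Z[X]/(X^K-2)$, and denote its product by $\star$. Set
$$
t_j=\frac j{4n}+\beta\,(j\star j),\qquad \beta=\frac{C\kappa}n,\qquad j\in\{0,\dots,n-1\}^K .
$$
For $c$ small, the differences of lag $d$ lie within $1/(16n)$ of $d/(4n)$. Two of them differ by $2\beta\,d\star(j-j')$, which has length at least $2\beta$. This gives Condition 2.

Let $N(d)$ be the determinant of multiplication by $d$. It is multiplicative, homogeneous of degree $K$, and a nonzero integer for $d\neq0$. Hence
$$
|d\star e|\ge c|N(d)|^{1/K}\qquad(e\ne0).
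$$
The polynomial $N$ is monic in the constant coefficient of $d$. With the other coordinates fixed, the inequality $|N(d)|<(n/(20K))^K$ places that coefficient within $n/(20K)$ of one of $K$ roots. This excludes at most $n/10+K$ values. Condition 3 follows when the constant in $\beta$ is large.

On each line parallel to the first axis, use the length-$n$ sequences $b,v$ of Section 3.2, with independent variables $\xi$. The proofs of Condition 1 and of (b) carry over.

For fixed $d$, the phase is again linear in $j$, with frequency $O(m\kappa)$. Take $\eta=\max\{n^{-1/2},Cm\kappa\}$, apply (6) along the first axis, and sum over the other indices. ∎

### 5.2 Large Dynamic Range

If amplitudes may vary widely, exponential instability already occurs at $m=c/\kappa$, with noise far below the weakest spike.

**Theorem 5.** *Let $r\ge r_0$, $\kappa\le1/(80r^2)$ and $q=\lfloor r/6000\rfloor$. There are two signals with positions (2) that satisfy Theorem 1(b) and*
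$$
|y^+(k)-y^-(k)|\le16^{-q}\qquad\big(|k|\le1/(400\pi\kappa)\big).
$$
*In each signal, the amplitudes lie in $[2^{-q},2]$ and are pairwise at least $2^{-q}r^{-3}$ apart.*

*Proof.* Take $\eta=1/10$ and replace $u$ by
$$
u_j=\sum_{p=0}^{r-q-1}(1+\xi_p)\,2^{-q}\binom q{j-p},
$$
with $\xi_p$ independent and uniform on $[-10^{-3},10^{-3}]$. Then $0.999\cdot2^{-q}\le u_j\le1.001$, and $|u_j-1|\le10^{-3}$ on the support of $W$.

For $|\theta-\pi|\le\eta$ we have $|\hat u(\theta)|\le2r\,20^{-q}$. Together with (4) and (6), this bounds the intensity gap by $r^C20^{-q}\le16^{-q}$.

Distinct $u_j$ involve distinct sets of variables $\xi_p$. Each difference of two amplitudes therefore has a coefficient of modulus at least $2^{-q}$ in some $\xi_p$. It is smaller than $2^{-q}r^{-3}$ with probability $O(r^{-3})$, and a union bound finishes the proof. ∎

### 5.3 Random Fourier Sampling

Inequality (1) holds at all real frequencies in the band, so random, adaptive or denser sampling within the band does not help.

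The same applies to random noise. Let $E$ denote the right side of (1). For $M$ samples with independent $\mathcal N(0,\varepsilon^2)$ errors, Pinsker's inequality bounds the total variation distance between the two experiments by $\sqrt M\,E/(2\varepsilon)$.

## 6. A Noiseless Example

If collisions are allowed, a quadratic number of samples is needed even to determine the autocorrelation from exact data. Let $r=2n$ and $N=2n^2$, and put
$$
f(t)=\sum_{p=1}^n\delta\Big(t-\frac{np-1/2}N\Big),\qquad
g(t)=\sum_{q=0}^{n-1}\delta\Big(t-\frac qN\Big).
$$
Both are supported in $[0,1/2)$. Their cross differences, together with the negatives of these, fill a coset of $N^{-1}\mathbb Z/\mathbb Z$ exactly once. Hence
$$
|\hat f(k)+\hat g(k)|^2-|\hat f(k)-\hat g(k)|^2
$$
is nonzero at an integer $k$ precisely when $N$ divides $k$.

The two $r$-spike signals $e^{2\pi\mathrm in^2t}(f\pm g)$ therefore have equal intensities for $|k|<r^2/4$ and different intensities at $k=r^2/4$. So the sample count in the first step of [1], which applies to all signals, is optimal up to a constant.

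## 7. Conclusion and Future Work

We have shown that the worst-case bandwidth for stable recovery on $\mathcal C(r,\kappa)$ is $1/\kappa$, up to logarithmic factors. Even in the most favorable case, this amounts to about $r^2$ low-pass intensities in every dimension. Nonnegativity, bounded dynamic range, well-separated spikes and knowledge of the support do not remove the obstruction.

These are worst-case statements. They do not rule out fewer samples for random signals, or for collision-free signals with exact data. Our algorithm also relies on positive amplitudes and on a stronger amplitude condition than that of [1]. Two further questions remain open here. One is to close the logarithmic gap between Theorems 1 and 2. The other is to find the threshold when *all* differences are separated at the scale $r^{-2}$, since the short differences in our examples are separated only at the scale $r^{-3}$.
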